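# Rescheduling due to machine disruption is strongly NP-hard on two machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rescheduling of jobs on a fixed number of identical machines, one of which becomes unavailable for a time interval. The objective is the total weighted completion time plus a multiple of the maximum time deviation from the original schedule, and this deviation may not exceed a bound $k$. For one machine and an optimal original schedule, Luo, Luo, Goebel and Lin gave a pseudo-polynomial time exact algorithm and a fully polynomial time approximation scheme (FPTAS). We show that neither extends to two machines unless P = NP. The problem is strongly NP-hard even if the original schedule is the unique optimum and the disruption only makes one machine start one time unit late.

We then show what governs the difficulty. Let $r$ be the least number of jobs that must be ignored for the rest to start in weighted shortest processing time order. We give an exact algorithm that is pseudo-polynomial for fixed $r$, with an exponent linear in $r$. Under the Exponential Time Hypothesis, the exponent cannot be $o(r)$. The same holds for fully polynomial schemes that may exceed $k$ by a factor $1+\epsilon$. With this relaxation, a polynomial time approximation scheme exists regardless of $r$.

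## 1 Introduction

When a machine fails, a planner who has already announced completion times has two concerns. The repaired schedule should be efficient, and no job should move far from its announced time. Luo, Luo, Goebel and Lin [12] measured the first by the total weighted completion time and the second by the maximum time deviation. They showed that on a single machine the resulting problem is only weakly NP-hard.

In this paper, we ask whether their results survive the addition of a second machine. There is good reason to expect so. On a fixed number of machines, pseudo-polynomial algorithms exist when the deviation is ignored [7, 8], and also when the weights are equal [14]. We prove that the combination is nevertheless strongly NP-hard, and we identify the property of the original schedule on which tractability depends.

### 1.1 Problem description and definitions

There are $n\ge2$ jobs $J_1,\dots,J_n$ and $m$ identical machines $M_1,\dots,M_m$. The job $J_j$ has a positive integer processing time $p_j$, a positive integer weight $w_j$, and *density* $\rho_j=w_j/p_j$. Processing is non-preemptive and starting times are non-negative integers. We write $S_j(\sigma)$ and $C_j(\sigma)$ for the starting and completion times of $J_j$ in a schedule $\sigma$.

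The input includes an *original schedule* $\pi^*$ without inserted idle time, and we write $S_j^*=S_j(\pi^*)$. Before processing begins, we learn that $M_1$ is unavailable in $[T_1,T_2]$, for integers $0\le T_1<T_2$. A new schedule $\sigma$ must avoid this interval on $M_1$, and it may move jobs between machines. Its *maximum time deviation* and its objective value are
$$\Delta_{\max}(\sigma)=\max_j|C_j(\sigma)-C_j(\pi^*)|,\qquad Z(\sigma)=\mu\Delta_{\max}(\sigma)+\sum_jw_jC_j(\sigma),$$
where $\mu\ge0$ is a given rational number. The schedule is *feasible* if $\Delta_{\max}(\sigma)\le k$, where $k$ is a given non-negative integer or $\infty$. The problem of finding the minimum feasible value $Z^*$ is denoted by
$$(Pm,h_1\mid\Delta_{\max}\le k\mid\mu\Delta_{\max}+\textstyle\sum_jw_jC_j),$$
and we call it the *rescheduling problem*. The problem of [12] is the case where $m=1$ and $\pi^*$ is optimal.

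A weighted shortest processing time (WSPT) order lists the jobs by non-increasing density. We call a set of jobs *agreeable* if $S_i^*<S_j^*$ implies $\rho_i\ge\rho_j$ within the set. The *disorder* $r$ of $\pi^*$ is the least number of jobs whose removal leaves an agreeable set. An optimal single machine schedule has $r=0$ by Smith's rule [13]. A WSPT list schedule on any number of machines also has $r=0$.

A *relaxed scheme* takes a feasible instance and $0<\epsilon\le1$, and returns a new schedule with
$$\Delta_{\max}\le(1+\epsilon)k\quad\text{and}\quad Z\le(1+\epsilon)Z^*.$$
For $k=\infty$, this is an ordinary approximation scheme.

Throughout, $P=\sum_jp_j$, $L$ is the binary input length, and $U$ is the maximum of $n$ and the integers in the input.

### 1.2 Related research

Hall and Potts studied single machine rescheduling with bounded deviation for new orders [5] and for delayed jobs [6]. For new orders and the total weighted completion time, Lendl, Pferschy and Rener [9] gave a pseudo-polynomial algorithm and an FPTAS. For an unavailable interval, algorithms of both kinds were given by Liu and Ro [11] for the makespan and the maximum lateness, and by Luo et al. [12] for our objective.

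Yin, Cheng and Wang [14] considered disruptions on identical parallel machines with the unweighted total completion time. Their problem is strongly NP-hard when the number of machines is part of the input, and solvable in pseudo-polynomial time when that number is fixed. The papers [12] and [14] are the closest to ours. To our knowledge, it was not known whether the weighted problem on a fixed number $m\ge2$ of machines is solvable in pseudo-polynomial time.

We use several earlier ideas.

- Weights proportional to processing times force balanced loads, as in the classical hardness proofs for two machines [2, 10]. Bringmann, Dürr and Węgrzycki [1] add lower order terms to such weights to impose a second requirement.
- Cutting the time axis into bins with separator jobs is a standard device [3, 10].
- Garey, Tarjan and Wilfong [4] minimized the maximum deviation from preferred starting times on one machine. Our Lemma 1 is a weighted form of the exchange argument for that setting.
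- Our trimming of states, which keeps the load before the disruption exact, follows [12].

### 1.3 Our contributions and organization

Section 2 establishes the structure used by our algorithms.

Section 3 contains the main result. For every fixed $m\ge2$, the rescheduling problem is strongly NP-hard, even if $[T_1,T_2]=[0,1]$ and $\pi^*$ is optimal. This holds when the deviation is only a constraint, and also when it is only a cost. Under the Exponential Time Hypothesis (ETH), the reduction excludes exact algorithms with running time $U^{o(r)}$ and relaxed schemes with running time $(L/\epsilon)^{o(r)}$. We also show that the relaxation of $k$ is necessary for $m=2$, even when $r=0$, unless P = NP.

Sections 4 and 5 match the two ETH bounds up to the constant in the exponent. We give an exact algorithm with running time $U^{O(m+r)}$ and a relaxed scheme with running time $(L/\epsilon)^{O(m+r)}$. We also give a relaxed scheme that runs in polynomial time for fixed $m$ and $\epsilon$, whatever the disorder. Section 6 concludes the paper.

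In particular, on two machines the heuristic WSPT list schedule can be repaired optimally in pseudo-polynomial time, whereas repairing an optimal schedule is strongly NP-hard.

## 2 Preliminaries

### 2.1 Problem setting

Let $\bar k=\min\{k,T_2+P\}$. Every feasible instance has an optimal schedule with $\Delta_{\max}\le\bar k$. Indeed, if the deviation exceeds $T_2+P$, remove all avoidable idle time. No job is delayed, and all completion times of both the new and the original schedule then lie in $[0,T_2+P]$.

A new schedule uses $m+1$ *tracks*. These are the *earlier track*, which is $M_1$ before $T_1$, the *later track*, which is $M_1$ after $T_2$, and the other $m-1$ machines. A *block* is a sequence of jobs processed successively on one track, possibly with idle time between them.

The *starting list* orders the jobs by non-decreasing $S_j^*$, with ties broken by non-increasing density. A largest agreeable set is a longest subsequence of this list with non-increasing densities, so it can be found in polynomial time.

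### 2.2 Structure of the optimal schedules

Fix a list of all jobs, and write $i\prec j$ if $J_i$ precedes $J_j$ in it. A block is *nearly sorted* if its sequence can be produced by scanning its jobs in list order with a buffer of capacity one. Each scanned job is treated in one of three ways:

1. it is appended to the sequence;
2. it is put into the buffer, provided the buffer is empty;
3. it is appended, and then the buffered job is removed from the buffer and appended.

The buffer must be empty at the end. In the next lemma, zero weights are allowed.

**Lemma 1.** *Consider a block in a schedule with $\Delta_{\max}\le\Delta$. Suppose that, among its jobs, $i\prec j$ implies $S_i^*\le S_j^*$ and $\rho_i\ge\rho_j$. Then the block can be rearranged within its time span to be nearly sorted, keeping $\Delta_{\max}\le\Delta$ and not increasing $\sum_jw_jC_j$.*

*Proof.* A *descent* is a job $J_j$ directly followed in the block by a job $J_i$ with $i\prec j$. Let $\tau$ be the starting time of $J_j$. If $\tau+p_i\le S_j^*+\Delta$, start $J_i$ at $\tau$ and $J_j$ at $\tau+p_i$ instead. The job $J_j$ still deviates by at most $\Delta$. So does $J_i$, because it moves earlier and $\tau\ge S_j^*-\Delta\ge S_i^*-\Delta$. The pair finishes no later than before, and the cost changes by at most $w_jp_i-w_ip_j\le0$.

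Each such exchange removes an inversion, so eventually every descent satisfies $\tau+p_i>S_j^*+\Delta$. Any job $J_l$ of the block that comes after this descent then has
$$S_l^*+\Delta\ge S_l>\tau+p_i>S_j^*+\Delta,$$
and hence $j\prec l$.

If no descent remains, the block is sorted. Otherwise take the first descent $(J_j,J_i)$. The jobs up to $J_j$ are in list order, and all jobs up to $J_i$ precede the rest of the block in the list. This prefix is produced by buffering $J_i$ and releasing it after $J_j$. Induction on the rest of the block finishes the proof. ∎

**Corollary 2.** *Every feasible instance of disorder $r$ has an optimal schedule with $\Delta_{\max}\le\bar k$ that consists of at most $m+1+2r$ blocks, each nearly sorted with respect to the starting list.*

*Proof.* Take an optimal schedule with $\Delta_{\max}\le\bar k$. Make each of the $r$ jobs outside a largest agreeable set a block by itself. The other jobs form at most $m+1+r$ blocks. Apply Lemma 1 to each of them, with $\Delta$ equal to the maximum time deviation of the chosen schedule. ∎

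## 3 The lower bounds

We reduce from BIN PACKING: given positive integers $a_1,\dots,a_N$, can they be packed into $t\ge2$ bins of capacity $B$? We use two facts.

- BIN PACKING is strongly NP-complete [3].
- Under ETH, BIN PACKING with $t$ bins cannot be solved in time $2^{o(N)}B^{o(t)}$ [1, Theorem 1.1]. Here $t$ is treated as a constant, so hidden factors may depend on it.

After rejecting instances of total size above $tB$ and adding items of size one, we may assume that $\sum_ia_i=tB$. Then $N\le tB$, and the question is whether the items can be partitioned into $t$ sets of sum $B$.

All densities in the reduction are nearly equal, so that balancing the loads takes priority over everything else. Before the disruption, the only balanced assignment puts all jobs of higher density on one machine. The unit delay makes a second assignment equally balanced, and this one mixes the two densities. In it, some short jobs of lower density are pushed as late as the deviation permits, and the gaps between them form the bins.

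### 3.1 The construction

Set
$$D=N+t,\quad Q=8D^4,\quad\beta=tQ,\quad K=t(B+1)Q,\quad\Lambda=2K+1,\quad R=\Lambda^2.$$
Note that $D>\max\{N,t\}$, $D\ge3$ and $K\ge2\beta$. The *main jobs* form four classes.

| Class | Jobs and processing times | Total | Density |
|---|---|---|---|
| $\mathcal A$ | $p(u)=K-ND$; $\ p(x_i)=a_iQ+D$ for $1\le i\le N$ | $2K-\beta$ | $R+1$ |
| $\{v\}$ | $p(v)=\beta+1$ | $\beta+1$ | $R+1$ |
| $\mathcal B$ | $p(b_1)=Q-(t-1)D^3$; $\ p(b_i)=Q+D^3$ for $2\le i\le t$ | $\beta$ | $R$ |
| $\mathcal G$ | $p(z)=K-tD^2+1$; $\ p(g_i)=BQ+D^2$ for $1\le i\le t$ | $2K-\beta+1$ | $R$ |

We call $x_1,\dots,x_N$ the *item jobs* and $b_1,\dots,b_t$ the *separators*. There are also $m-2$ *dummy jobs* of processing time $\Lambda$ and density $R$. Every processing time is at least $Q/2$.

The sets $\mathcal H=\mathcal A\cup\{v\}$ and $\mathcal L=\mathcal B\cup\mathcal G$ both have total processing time $\Lambda$. The original schedule $\pi^*$ is
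$$M_1:\ v,u,x_1,\dots,x_N,\qquad\quad M_2:\ b_1,g_1,b_2,g_2,\dots,b_t,g_t,z,$$
with one dummy job on each further machine. The disruption is $[T_1,T_2]=[0,1]$.

We treat two settings together, with the help of a constant $\gamma$.

- **Constraint only:** $\mu=0$, $k=K$ and $\gamma=\beta K$.
- **Cost only:** $\mu=\beta$, $k=\infty$ and $\gamma=0$.

Both instances are feasible, since the jobs of $M_1$ can simply be delayed by one unit. In both settings,
$$\mu K=\beta K-\gamma,\qquad\text{and}\qquad\mu\Delta_{\max}\ge\beta\Delta_{\max}-\gamma\ \text{ for every feasible schedule}.\tag{1}$$
For fixed $m$, the number of jobs, all numbers, and the time for the construction are $(tB)^{O(1)}$.

### 3.2 The balanced assignments

**Lemma 3.** *Let $X$ be a set of main jobs with total processing time $p(X)$.*

*(a) If $p(X)=\Lambda$, then $X=\mathcal H$ or $X=\mathcal L$.*

*(b) If $p(X)=\Lambda-1$, then $X=\mathcal A\cup\mathcal B$.*

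*Proof.* Write $p(X)=2K+\theta$ with $\theta\in\{0,1\}$. For a job $y$, let $[y]$ be $1$ if $y\in X$ and $0$ otherwise. Put
$$\alpha_0=[v]+[z]-\theta,\qquad\alpha_1=\sum_i[x_i]-N[u],$$
$$\alpha_2=\sum_i[g_i]-t[z],\qquad\alpha_3=\sum_{i\ge2}[b_i]-(t-1)[b_1].$$
Since $D^4$ divides $Q$,
$$\alpha_0+\alpha_1D+\alpha_2D^2+\alpha_3D^3\equiv0\pmod{D^4}.$$
Each $|\alpha_i|$ is less than $D$. Reducing modulo $D,D^2,D^3,D^4$ in turn shows that all four vanish.

From $\alpha_1=\alpha_2=\alpha_3=0$, the set $X$ is a union of classes. From $\alpha_0=0$, it contains exactly $\theta$ of the classes $\{v\}$ and $\mathcal G$. The classes $\mathcal A$ and $\mathcal B$ contribute one of the four distinct values $0,\beta,2K-\beta,2K$. If $\theta=0$, both are needed. If $\theta=1$, then $\{v\}$ can be completed only by $\mathcal A$, and $\mathcal G$ only by $\mathcal B$. ∎

For a schedule $\sigma$, define
$$\phi_j(\sigma)=\int_{S_j}^{C_j}\tau\,d\tau=p_j\Big(C_j-\frac{p_j}2\Big),\qquad\Phi(\sigma)=\sum_j\phi_j(\sigma),\qquad\Psi(\sigma)=\sum_{J_j\in\mathcal H}\phi_j(\sigma).$$
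With the constant $c=\frac12\sum_jw_jp_j$, we have
$$\sum_jw_jC_j=R\,\Phi+\Psi+c.\tag{2}$$
Every schedule occupies $m\Lambda$ unit time slots, and $\Phi$ is the sum of their midpoints. Hence any two values of $\Phi$ differ by an integer.

**Lemma 4.** *Without the disruption, the schedules minimizing $\sum_jw_jC_j$ are exactly those that process $\mathcal H$, $\mathcal L$ and each dummy job on separate machines during $[0,\Lambda]$. In particular, $\pi^*$ is optimal.*

*Proof.* The value $\Phi$ is minimum exactly when every machine is busy throughout $[0,\Lambda]$. By Lemma 3(a), these are the schedules in the statement, and they all have $\Psi=\Lambda^2/2$. In any other schedule, $R\Phi$ is larger by at least $R=\Lambda^2$, while $\Psi\ge0$. The claim follows from Eq. (2). ∎

With the disruption, only $m\Lambda-1$ slots are available in $[0,\Lambda]$. Let $\Phi_0$ be the sum of their midpoints plus $\Lambda+\frac12$. Every new schedule has $\Phi\ge\Phi_0$. Equality holds exactly when it occupies all these slots and one slot $[\Lambda,\Lambda+1]$.

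**Lemma 5.** *In a new schedule with $\Phi=\Phi_0$, either one machine processes all of $\mathcal H$, or $M_1$ processes exactly $\mathcal A\cup\mathcal B$ and is busy throughout $[1,\Lambda]$.*

*Proof.* If the last slot is on $M_1$, then every machine has load $\Lambda$. Each dummy job is alone on its machine, and Lemma 3(a) applies to the other two machines. Otherwise $M_1$ is busy exactly during $[1,\Lambda]$. It then has load $\Lambda-1$ and no dummy job, so Lemma 3(b) applies. ∎

We call a schedule of the second kind *mixed*. For a mixed schedule $\sigma$, let $d_i=C_{b_i}(\sigma)-C_{b_i}(\pi^*)$ be the signed deviation of $b_i$. The values $\phi_j$ on $M_1$ sum to $(\Lambda^2-1)/2$. Moreover,
$$\phi_{b_i}(\sigma)=\phi_{b_i}(\pi^*)+p(b_i)d_i\qquad\text{and}\qquad\phi_v(\sigma)\ge(\beta+1)^2/2.$$
Therefore
$$\Psi(\sigma)\ge\Psi_0-\sum_{i=1}^tp(b_i)d_i,\quad\text{where}\quad\Psi_0=\frac{\Lambda^2-1+(\beta+1)^2}2-\sum_{i=1}^t\phi_{b_i}(\pi^*),\tag{3}$$
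with equality if $v$ starts at time $0$.

If the separators were processed consecutively from time $0$, their values $\phi_{b_i}$ would sum to $\beta^2/2$. In $\pi^*$ none is earlier than that, and $b_2$ is later by $p(g_1)$. Thus $\sum_i\phi_{b_i}(\pi^*)\ge\beta^2/2+p(b_2)p(g_1)\ge\beta^2/2+Q^2$, which gives
$$\Psi_0\le\frac{\Lambda^2}2+\beta-Q^2\le\frac{\Lambda^2}2-\frac{Q^2}4.\tag{4}$$

### 3.3 Strong NP-hardness

Let $Y=R\Phi_0+\Psi_0+c-\gamma$.

**Lemma 6.** *If the items can be packed, then some feasible schedule has $Z\le Y+Q^2/8$.*

*Proof.* Let $I_1,\dots,I_t$ be the sets of item jobs corresponding to the bins. Leave the dummy jobs in place. Start $M_1$ at time $1$ and $M_2$ at time $0$, and process without idle time
$$M_1:\ u,b_1,I_1,b_2,I_2,\dots,b_t,I_t,\qquad\quad M_2:\ v,g_1,\dots,g_t,z.$$
The two machines finish at $\Lambda$ and $\Lambda+1$. So $\Phi=\Phi_0$, the schedule is mixed, and Eq. (3) holds with equality.

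We check that $\Delta_{\max}\le K$. For the separators,
$$d_i=1+K-ND-\sum_{l<i}\big(D^2-|I_l|D\big),$$
and hence $K-D^3\le d_i\le K$. In both schedules, the item jobs lie within $[K+1,\Lambda]$, an interval of length $K$. The job $u$ moves by $\beta$, and $v$ keeps its starting time. Each job of $\mathcal G$ is delayed by an amount between $1$ and $\beta$.

Eqs. (1)–(3) now give
$$Z\le\mu K+R\Phi_0+c+\Psi_0-\beta(K-D^3)=Y+tQD^3\le Y+Q^2/8.\qquad∎$$

**Lemma 7.** *If some feasible schedule has $Z<Y+Q^2/4$, then the items can be packed.*

*Proof.* By Eqs. (1), (2) and (4), such a schedule satisfies
$$R(\Phi-\Phi_0)+\Psi+\beta\Delta_{\max}<\Psi_0+\frac{Q^2}4\le\frac{\Lambda^2}2.\tag{5}$$
The three terms on the left are non-negative. Since $R=\Lambda^2$ and $\Phi-\Phi_0$ is an integer, we have $\Phi=\Phi_0$. No machine processes all of $\mathcal H$, as this would give $\Psi\ge\Lambda^2/2$. By Lemma 5, the schedule is mixed.

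Substituting Eq. (3) into Eq. (5), and using $\beta=\sum_ip(b_i)$, we obtain
$$\sum_{i=1}^tp(b_i)(\Delta_{\max}-d_i)<\frac{Q^2}4.$$
Each term is non-negative and $p(b_i)\ge Q/2$. Hence $0\le\Delta_{\max}-d_i<Q/2$ for all $i$, and so $|d_{i+1}-d_i|<Q/2$ for all $i<t$.

The time from the completion of $b_i$ to the start of $b_{i+1}$ is
$$BQ+D^2+d_{i+1}-d_i.$$
This is positive, so the separators keep their original order. It is less than $(B+1)Q<p(u)$, so the gap does not contain $u$. As $M_1$ does not idle, the gap is filled exactly by a set $I_i$ of item jobs. If $a(I_i)$ is the total size of the corresponding items, then
$$Q\,|a(I_i)-B|=\big|D^2-|I_i|D+d_{i+1}-d_i\big|<D^2+Q/2<Q.$$
Thus $a(I_i)=B$. The $t-1$ gaps give disjoint sets of sum $B$, and the remaining items also have sum $B$. ∎

**Theorem 8.** *For every fixed $m\ge2$, the rescheduling problem is strongly NP-hard, even if $[T_1,T_2]=[0,1]$ and $\pi^*$ minimizes the total weighted completion time before the disruption. This holds for $\mu=0$ with $k$ part of the input, and for $k=\infty$ with $\mu$ part of the input. In both settings, either one of the following may be required in addition:*

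*(a) the jobs have only two distinct densities;*

*(b) $\pi^*$ is the only optimal schedule before the disruption, up to renaming the machines.*

*Proof.* Lemmas 4, 6 and 7 prove the theorem with requirement (a).

For (b), let $\lambda_j$ be the number of jobs after $J_j$ on its machine in $\pi^*$, and let $E=2mn\Lambda^2$. Replace $w_j$ by $Ew_j+\lambda_jp_j$ and $\mu$ by $E\mu$. This multiplies the objective by $E$ and adds $\sum_j\lambda_jp_jC_j$. The added term is non-negative, and it is less than $E$ in every schedule that ends by time $\Lambda+1$.

The old total weighted completion times are integers. So before the disruption, every schedule that is optimal for the new weights is among those of Lemma 4. The new densities decrease strictly along each machine of $\pi^*$, and Smith's rule leaves only $\pi^*$, up to renaming the machines.

After the disruption, the schedule of Lemma 6 has new value less than $E(Y+Q^2/8+1)<E(Y+Q^2/4)$. If the items cannot be packed, Lemma 7 shows that every feasible schedule has new value at least $E(Y+Q^2/4)$. All numbers remain polynomially bounded. ∎

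**Corollary 9.** *Fix $m\ge2$. In both settings of Theorem 8, the following hold even if $[T_1,T_2]=[0,1]$ and $\pi^*$ is optimal.*

*(a) Unless P = NP, there is no pseudo-polynomial time exact algorithm, and no relaxed scheme with running time polynomial in $L$ and $1/\epsilon$.*

*(b) Under ETH, instances of disorder at most $r$ admit no exact algorithm with running time $U^{o(r)}$, and no relaxed scheme with running time $(L/\epsilon)^{o(r)}$.*

*Proof.* Use the instance of Section 3.1, and let $1/\epsilon$ be the least integer larger than both $K$ and $Y+Q^2$. Deviations are integers, so a relaxed scheme returns a feasible schedule. By Lemmas 6 and 7, its value is less than $Y+Q^2/4$ exactly when the items can be packed. Since $U$, $L$ and $1/\epsilon$ are all $(tB)^{O(1)}$, part (a) follows.

The set $\mathcal H$ is agreeable, so the disorder is at most $2t+m-1$. Either algorithm in (b) would therefore solve BIN PACKING with $t$ bins in time $(tB)^{o(t)}$ after reading the input. This contradicts [1, Theorem 1.1]. ∎

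### 3.4 Why the bound must be relaxed

The single machine FPTAS of [12] respects $k$ exactly. The following observation shows that on two machines no polynomial time algorithm can do so, with any approximation ratio, unless P = NP.

**Proposition 10.** *For $m=2$, deciding whether a feasible schedule exists is NP-hard, even if $\pi^*$ is optimal and $r=0$.*

*Proof.* Take a PARTITION instance [3] of total size $2B$. In $\pi^*$, the machine $M_1$ processes one job per item, and $M_2$ processes one job of length $2B$. Set $w_j=p_j$. Then $r=0$, and $\pi^*$ is optimal because it minimizes $\Phi$. Let $[T_1,T_2]=[B,3B]$ and $k=B$.

A feasible schedule ends by time $3B$ and performs $4B$ units of work. So it processes items of total size exactly $B$ on $M_1$. Conversely, given two halves of size $B$, process each half on its own machine in the original order, and start the long job on $M_2$ at time $B$. No job moves by more than $B$. ∎

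## 4 A dynamic programming exact algorithm

We describe a procedure BLOCK-DP that searches the schedules consisting of at most $s\ge m$ nearly sorted blocks. It receives a list of the jobs, the number $s$, and an integer deviation bound $\Delta$. It tries each of the at most $2^{s+m}$ ways to distribute $s$ blocks, some possibly empty, over the tracks.

A *placement* of $J_j$ is a pair $(j,\tau)$, where $\tau$ is an integer in
$$W_j=[\max\{0,S_j^*-\Delta\},\ S_j^*+\Delta].$$
Each placement has an associated value $\tau^+\ge\tau$. In this section $\tau^+=\tau$; Section 5 uses other values.

A *plan* gives each job one placement and arranges the jobs into the $s$ nearly sorted blocks, subject to two rules.

- **(R1)** If $(j,\tau)$ directly follows $(i,\tau')$ on a track, then $\tau'+p_i\le\tau^+$.
- **(R2)** A placement $(j,\tau)$ on the earlier track has $\tau+p_j\le T_1$. On the later track it has $\tau^+\ge T_2$.

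The *cost* of a plan is the sum of $w_j(\tau+p_j)$ over its placements.

The procedure scans the jobs in list order. Its state records, for each block, the first placement, the last placement so far, and the buffered job; each of these may be absent. A transition assigns the next job to a block and performs one of the three operations of Section 2.2. For each job it appends, it chooses a placement, checks (R2), checks (R1) against the previous placement in the block, and adds the cost. A final state is accepted if all buffers are empty and (R1) holds between successive non-empty blocks of each track.

The accepted transition sequences produce exactly the plans. The available continuations and their costs depend only on the stage and the state. It therefore suffices to keep a cheapest partial plan for each state at each stage.

Suppose each job has at most $\Gamma$ placements. Then there are at most $(n\Gamma+1)^{3s}$ states per stage and $O(s\Gamma^2)$ transitions per state. The procedure takes $(n\Gamma)^{O(s)}$ arithmetic operations.

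**Theorem 11.** *The rescheduling problem with $m$ machines and disorder $r$ can be solved with $(n+\bar k)^{O(m+r)}$ arithmetic operations, and hence in time $U^{O(m+r)}$.*

*Proof.* When $\tau^+=\tau$, the plans are precisely the new schedules with $\Delta_{\max}\le\Delta$ and at most $s$ nearly sorted blocks. Also $\Gamma\le2\Delta+1$.

Run BLOCK-DP with the starting list and $s=m+1+2r$, for each $\Delta=0,1,\dots,\bar k$, and return the best schedule found. Every schedule found is feasible. If the instance is feasible, consider the run in which $\Delta$ is the maximum time deviation of the schedule in Corollary 2. Its output has no larger deviation and no larger total weighted completion time than that schedule, so it is optimal. ∎

## 5 Approximation schemes

### 5.1 Rounding the dynamic program

**Lemma 12.** *Let $0<\eta\le1/2$, let $\Delta=O(T_2+P)$ be a non-negative integer, and allow zero weights. Suppose some new schedule has $\Delta_{\max}\le\Delta$, has total weighted completion time $V$, and consists of at most $s\ge m$ blocks that are nearly sorted with respect to a given list. Then in time $(L/\eta)^{O(s)}$ one can find a new schedule with $\Delta_{\max}\le(1+\eta)\Delta$ and total weighted completion time at most $(1+2\eta)^2V$.*

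*Proof.* Let $\delta=\eta/n$.

**Step 1: fewer placements.** Begin with $\tau$ at the left end of $W_j$. Keep the placement $(j,\tau)$, set
$$\tau^+=\tau+\lfloor\delta\min\{\tau,\Delta\}\rfloor,$$
and continue from $\tau^++1$ until $W_j$ is covered. Each step advances by more than $\delta\min\{\tau,\Delta\}$, so $\Gamma=O(\delta^{-1}\log(\Delta+2))$.

In the assumed schedule, give each job the placement with $\tau\le S_j\le\tau^+$. This yields a plan of cost at most $V$. Its *early load*, the total processing time on the earlier track, is at most $T_1$.

**Step 2: trimming.** Group the costs into the class $\{0\}$ and the classes $[(1+\delta)^i,(1+\delta)^{i+1})$ for $i\ge0$. The number of classes needed is polynomial in $L/\eta$. Run BLOCK-DP, keeping for each stage, state and cost class a partial plan of least early load.

Compare the kept partial plans with the first $h$ stages of the plan from Step 1. By induction on $h$, one of them has the same state, no larger early load, and at most $(1+\delta)^h$ times the cost. Indeed, the next transition applies to both and adds the same non-negative amounts to both. Trimming then does not increase the early load, and it increases the cost by a factor of at most $1+\delta$.

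Choose the cheapest accepted plan with early load at most $T_1$. Its cost is at most $(1+\delta)^nV\le(1+2\eta)V$.

**Step 3: removing overlaps.** Let $(j_1,\tau_1),\dots,(j_l,\tau_l)$ be the placements on one track. Put
$$e_i=\tau_i^+-\tau_i,\qquad F_i=\tau_i+e_1+\dots+e_i.$$
Rule (R1) gives $F_i+p_{j_i}\le F_{i+1}$. On the later track, (R2) gives $F_1\ge T_2$. For $h\le i$ we have $e_h\le\delta\Delta$ and $e_h\le\delta\tau_h\le\delta F_i$. Hence
$$\tau_i\le F_i\le\tau_i+\eta\Delta,\qquad F_i\le\frac{\tau_i}{1-\eta}\le(1+2\eta)\tau_i.$$
On every track except the earlier one, start $J_{j_i}$ at $F_i$.

On the earlier track, start it at $\min\{F_i,G_i\}$, where $G_i=T_1-\sum_{h\ge i}p_{j_h}$. These times are non-negative because the early load is at most $T_1$. Since $G_i+p_{j_i}=G_{i+1}$, the jobs do not overlap, and they finish by $T_1$. Summing (R1) from position $i$ onward and using (R2) for the last job gives
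$$G_i\ge\tau_i-\sum_{h>i}e_h\ge\tau_i-\eta\Delta.$$

Thus a job with placement $(j,\tau)$ starts within $\eta\Delta$ of $\tau\in W_j$, and no later than $(1+2\eta)\tau$. Both bounds of the lemma follow. ∎

### 5.2 The two schemes

**Theorem 13.** *The rescheduling problem with $m$ machines has*

*(a) a relaxed scheme with running time $(L/\epsilon)^{O(m+r)}$, where $r$ is the disorder;*

*(b) a relaxed scheme with running time $(L/\epsilon)^{O(m/\epsilon^2)}$, for any disorder.*

*Proof.* Let $\eta=1/\lceil8/\epsilon\rceil$. Let $\sigma^*$ be the optimal schedule of Corollary 2, and let $\Delta^*$ be its maximum time deviation. We try $\Delta=0$ and all values $\Delta=\lfloor(1+\eta)^i\rfloor\le(1+\eta)\bar k$ with $i\ge0$. Among the resulting schedules with $\Delta_{\max}\le(1+\epsilon)k$, we return the best. One trial has $\Delta^*\le\Delta\le(1+\eta)\Delta^*$, and it suffices to analyze that trial.

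(a) Apply Lemma 12 with the starting list and $s=m+1+2r$. The deviation of the output is at most $(1+\eta)^2\Delta^*$. Its total weighted completion time is at most $(1+2\eta)^2$ times that of $\sigma^*$. Both factors are at most $1+\epsilon$.

(b) Call $J_j$ *near* if $S_j^*<\Delta/\eta$, and *far* otherwise. Let $w_j'=w_j$ for near jobs and $w_j'=0$ for far jobs. List the near jobs in WSPT order, followed by the far jobs in order of $S_j^*$. This list is a WSPT order for the weights $w'$.

We transform $\sigma^*$ into a schedule with few blocks. Split $[0,\Delta/\eta+\Delta)$ into $\eta^{-2}+\eta^{-1}$ half-open intervals of length $\eta\Delta$; there are none if $\Delta=0$. For each track and each interval, consider the jobs that start there. Leave the last of them in place, as a block by itself. Process the others in list order without idle time, from the earliest of their starting times.

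These jobs finish by the time the last one starts. So each still starts in the same interval, and it moves by less than $\eta\Delta$. By Smith's rule, $\sum_jw_j'C_j$ does not increase.

The remaining jobs on each track start at or after $\Delta/\eta+\Delta$, so they are all far. They form a block to which Lemma 1 applies with the weights $w'$. We obtain a schedule with $s=O(m/\eta^2)$ nearly sorted blocks and deviation at most $\Delta'=\lfloor(1+\eta)\Delta\rfloor$, whose value of $\sum_jw_j'C_j$ is at most that of $\sigma^*$.

Apply Lemma 12 with this list, the weights $w'$ and the bound $\Delta'$. Its output $\sigma$ satisfies
$$\Delta_{\max}(\sigma)\le(1+\eta)^2\Delta\le(1+\epsilon)\Delta^*,\qquad\sum_{J_j\text{ near}}w_jC_j(\sigma)\le(1+\epsilon)\sum_{J_j\text{ near}}w_jC_j(\sigma^*).$$
For a far job we have $\Delta\le\eta C_j(\pi^*)$. Since $\Delta_{\max}(\sigma)\le3\Delta$ and $\Delta^*\le\Delta$,
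$$C_j(\sigma)\le(1+3\eta)C_j(\pi^*)\le\frac{1+3\eta}{1-\eta}\,C_j(\sigma^*)\le(1+\epsilon)C_j(\sigma^*).$$
Adding the three contributions gives $Z(\sigma)\le(1+\epsilon)Z^*$. ∎

## 6 Concluding remarks

We showed that the pseudo-polynomial algorithm and the FPTAS of [12] do not extend to a second machine unless P = NP, even for an optimal original schedule and a disruption of unit length. On one machine, optimality forces the jobs to start in WSPT order. On two machines it does not, and under ETH the exponent of the best running time grows linearly with the number of jobs out of order.

Two questions remain. The first is the exact constant in that exponent. The second is whether, for fixed $m$ and arbitrary disorder, there is a relaxed scheme with running time $f(1/\epsilon)\,L^{O(1)}$. By Corollary 9, such a function $f$ cannot be a polynomial unless P = NP.
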